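\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{method}{Method}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\frag}{frag}

\begin{document}

\title{The Number of Nodes Needed for Pooling Signals and Convolutional Operators on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine when a graph can be pooled at the Nyquist rate, that is, on a number of nodes proportional to the dimension $k$ of the signal space. We allow every linear pooling map with nonnegative coefficients and every pooled graph with nonnegative weights. We prove that, at fixed accuracy, $2^{O(k)}$ nodes always suffice, and that the $k$ lowest frequencies of some graphs require $2^{\Omega(k)}$ nodes. We then show that, once $k$ exceeds a multiple of the logarithm of the size of the graph, the worst case cost of pooling is governed by a single parameter of the graph. Dense graphs and abelian Cayley graphs attain the Nyquist rate. A family of bounded degree graphs closed under disjoint unions attains it if and only if its members can be cut at random into pieces of bounded size, with each edge rarely cut. Up to logarithmic factors, the number of nodes that these positive results use for one shift suffices for all graph neural networks of a given architecture at once.
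\end{abstract}

\section{Introduction}

A pooling method reduces a \textit{signal} together with the \textit{operator} that processes it. The method succeeds when it makes little difference whether one filters first or reduces first. In time and space the sampling theorem supplies such a method. A band of $k$ frequencies is represented by about $k$ samples, and a convolution on the band becomes a convolution on the samples.

On graphs, the first half of this statement is well understood: a signal with $k$ graph frequencies is determined by $k$ suitable samples~\cite{pesenson,anis}. The second half requires a small graph whose convolutions imitate those of the large one. Parada-Mayorga, Wang and Ribeiro~\cite{source} identify the construction of this graph as the main difficulty in pooling.

Many constructions have been proposed. They include coarsening~\cite{defferrard,loukas}, node selection~\cite{gama}, learned assignments~\cite{ying}, and the integration and sampling of graphons~\cite{source}. The guarantees for graphon pooling are meaningful for dense graphs, and those for coarsening depend on the quality of the partition that is found. They leave open how many nodes the best possible method needs. In particular, they leave open whether some method achieves on every graph what the sampling theorem achieves in time.

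We answer these questions for all linear pooling maps with nonnegative coefficients. Our first contribution is that the general answer is negative by an exponential margin.

\begin{itemize}
\item[\textbf{(C1)}] At a fixed small error, the number of nodes needed to pool the $k$ lowest frequencies of a graph is $2^{\Theta(k)}$ in the worst case (Theorem~\ref{thm_worst}). On a vertex transitive expander of bounded degree with $n$ nodes, a band of $O(\log n)$ eigenvectors can require more than $n/2$ nodes (Theorem~\ref{thm_expander}).
\end{itemize}

It is therefore necessary to ask which graphs have a sampling theorem. We introduce the \textit{patch number}, which is the size of the smallest random pooled graph that is accurate in the mean for every signal. With it we obtain two further contributions.

\begin{itemize}
\item[\textbf{(C2)}] The patch number bounds the cost of pooling from above and from below on every graph (Theorem~\ref{thm_char}). We estimate it for dense graphs, abelian Cayley graphs and graphs of bounded degree (Theorem~\ref{thm_patches}). This characterizes the Nyquist rate for families closed under disjoint unions (Corollaries~\ref{cor_nyquist} and~\ref{cor_classes}).

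\item[\textbf{(C3)}] When the patch numbers are bounded, one pooled graph with $O(k\log^3 k)$ nodes serves all graph neural networks (GNNs) of a given architecture and all inputs from a space of dimension $k$ (Theorem~\ref{thm_gnn}).
\end{itemize}

Section~\ref{sec_gsp} fixes the notation for graph filters and GNNs, and Section~\ref{sec_pooling} defines pooling and patches. Section~\ref{sec_results} states the results and compares them with earlier work. Section~\ref{sec_discussion} discusses their limits. The proofs are in the appendices.

\section{Graph Signals, Filters, and GNNs}\label{sec_gsp}

\subsection{Graph signal processing}

We identify a graph $G$ on $n$ nodes with its shift operator. This is a symmetric matrix $S\in\R^{n\times n}$ with nonnegative entries, scaled so that $\|S\|\le1$. Loops are allowed. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Three families will serve as examples.
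\begin{itemize}
\item A \textit{dense graph} has $S=A/n$, where the weights $A_{uv}$ lie in $[0,1]$. This is the action of the induced graphon on step signals~\cite[Theorem 1]{source}.
\item An \textit{abelian Cayley graph} has $(Sx)(u)=\sum_g\mu(g)x(u+g)$, where $\mu$ is a symmetric probability distribution on a finite abelian group.
\item A \textit{graph of degree at most $\Delta$} has $S=A/\Delta$, where $A$ is the adjacency matrix of a simple graph with maximum degree at most $\Delta$.
\end{itemize}

A signal is a vector $x\in\R^n$, and a filter is a polynomial $h(S)=\sum_jh_jS^j$. A \textit{band} is a subspace spanned by eigenvectors of $S$. The $k$ lowest frequencies correspond to the $k$ largest eigenvalues.

\subsection{Graph neural networks}

A GNN with $L$ layers, $F$ features and filters of order $K\geq 1$ maps an input $X_0\in\R^{n\times F}$ to $\Phi(X_0,S)=X_L$, where
\begin{equation}\label{eq_gnn}
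X_\ell=\eta\Big(\sum_{j=0}^{K}S^jX_{\ell-1}H_{\ell,j}\Big).
\end{equation}
Here $\eta(t)=\max\{t,0\}$ acts on each entry, and the taps $H_{\ell,j}\in\R^{F\times F}$ have entries in $[-1,1]$.

\section{Pooling of Signals and Operators}\label{sec_pooling}

The following definition makes the criterion of~\cite{source} quantitative. The accuracy of a pooling is always taken in the range $0<\eps\le1/2$.

\begin{definition}\label{def_pooling}
Let $\cE\subseteq\R^n$ be a subspace. An \textit{$\eps$-pooling of $(G,\cE)$ on $m$ nodes} consists of a nonnegative matrix $P\in\R^{m\times n}$ and the shift operator $T$ of a graph on $m$ nodes such that, for all $x\in\cE$,
\begin{align}
\big|\|Px\|^2-\|x\|^2\big|&\le\eps\|x\|^2,\label{eq_energy}\\
\|TPx-PSx\|^2&\le\eps\|x\|^2.\label{eq_commute}
\end{align}
We denote the least possible $m$ by $N(G,\cE,\eps)$, and its maximum over all $\cE$ of dimension at most $k$ by $N_k(G,\eps)$.
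\end{definition}

Condition~\eqref{eq_energy} preserves the signal and forces $m\ge\dim\cE$. Condition~\eqref{eq_commute} preserves the operator. If $\cE$ is a band, a telescoping sum gives
\[
\|h(T)Px-Ph(S)x\|\le\sqrt\eps\,\|x\|\sum_jj|h_j|,\qquad x\in\cE.
\]

The matrix $P$ may average over cells, interpolate, assign nodes softly, or sample. Node weights can be absorbed into $P$ and $T$ by diagonal scaling. The pooled graph is arbitrary, and both matrices may depend on $\cE$. We call $P$ a \textit{sampling matrix} if each of its rows has at most one nonzero entry.

\begin{remark}\label{rmk_signed}
The whole difficulty lies in asking that $T$ be a graph. Let the columns of $U$ be an orthonormal basis of a band of dimension $k$. Fact~\ref{fact_sparse} in Appendix~\ref{app_background} gives a sampling matrix $P$ with $O(k/\eps^2)$ rows that satisfies~\eqref{eq_energy}. If $V$ is the isometry in the polar decomposition of $PU$, then $T=VU^\top SUV^\top$ satisfies $\|TPU-PSU\|\le2\eps$. This $T$ generally has negative entries.
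\end{remark}

A family of graphs can be \textit{pooled at the Nyquist rate} if for each $\eps$ there is $C_\eps$ such that $N_k(G,\eps)\le C_\eps k$ for all $k$ and all $G$ in the family. We will compare this property with one that mentions no signal space.

\begin{definition}\label{def_patch}
A \textit{patch} is a pair $(Q,T)$, where $Q$ is a sampling matrix with $n$ columns and $T$ is a shift operator whose nodes are the rows of $Q$. The empty patch is allowed. For $\delta>0$, the \textit{patch number} $s(G,\delta)$ is the least $s$ for which a random patch, with finitely many values and at most $s$ nodes, satisfies
\begin{equation}\label{eq_patch}
\big|\E\|Qx\|^2-\|x\|^2\big|\le\delta\|x\|^2,\qquad
\E\|TQx-QSx\|^2\le\delta\|x\|^2
\end{equation}
for all $x\in\R^n$.
\end{definition}

\begin{method}[patch pooling]\label{method_patch}
Given a random patch and a space $\cE$, select some of its values $(Q_i,T_i)$ and weights $w_i>0$. Stack the matrices $\sqrt{w_i}Q_i$ to form $P$, and let the pooled graph be the disjoint union of the $T_i$. We make the selection by spectral sparsification for filters, and by importance sampling for GNNs.
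\end{method}

\section{The Size of Pooled Graphs}\label{sec_results}

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

\subsection{Arbitrary graphs}

We start with the worst case. The cost of pooling is bounded independently of the size of the graph, and it can be exponential in the bandwidth.

\begin{theorem}\label{thm_worst}
(a) For every graph $G$ and every $k\geq1$,
\[
N_k(G,\eps)\le Ck\eps^{-2}\big(9/\sqrt\eps\big)^k.
\]
(b) There is an absolute constant $\eps_0>0$ with the following property. For every sufficiently large $k$ there is a graph $G$ on at most $2^k$ nodes whose band $\cE$ of the $k$ lowest frequencies satisfies
\[
N(G,\cE,\eps_0)\ge2^{ck}.
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app_upper} and~\ref{app_lower}.\end{proof}

Theorem~\ref{thm_worst} and Remark~\ref{rmk_signed} give an exponential separation between sampling a band and pooling it. The graph in part (b) is built on random points of a cube, and its lowest frequencies are the constant and the coordinates. The coordinates are split between two separated clusters of eigenvalues. To reproduce this split, a pooled graph must put substantial weight on pairs of points with an unusual correlation. In a small set of points these pairs form a sparse graph, so individual edges must be heavy. A heavy edge, in turn, leaves a trace in the shifted signal that the other nonnegative weights cannot cancel.

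\subsection{Characterization of the Nyquist rate}

The next theorem applies to each individual graph. We write $G^t$ for the disjoint union of $t$ copies of $G$, with shift operator $I_t\otimes S$.

\begin{theorem}\label{thm_char}
Let $G$ be a graph on $n$ nodes.

(a) For every $k\geq1$, Method~\ref{method_patch} gives
\[
N_k(G,\eps)\le Ck\eps^{-2}\,s(G,\eps/3).
\]
(b) If $t\ge1$ and $k\ge t+C\eps^{-2}\log(2tn)$, then
\[
N_k(G^t,\eps)\ge\max\{1,\eps t\}\,s(G,C\eps).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app_char}.\end{proof}

With $t=1$ and $k\geq 1+C\eps^{-2}\log(2n)$, the theorem reads
\[
s(G,C\eps)\le N_k(G,\eps)\le Ck\eps^{-2}s(G,\eps/3).
\]
Thus a method that pools every space of logarithmic dimension on $m$ nodes yields a single random patch on at most $m$ nodes that works for all signals. In the worst case over $\cE$, and up to constant factors in the accuracy, no method improves on Method~\ref{method_patch} by more than a factor $O(k/\eps^2)$. Taking $k=2t$ and letting $t$ grow removes the factor $k$ from this comparison and gives the following criterion.

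\begin{corollary}\label{cor_nyquist}
A family of graphs can be pooled at the Nyquist rate if $\sup_Gs(G,\delta)<\infty$ for every $\delta>0$. If the family is closed under disjoint unions, this condition is also necessary.
\end{corollary}

\subsection{Dense graphs, Cayley graphs, and sparse graphs}

We now estimate the patch number. For a simple graph, let $\frag(G,\delta)$ be the least $s$ for which there is a random partition of the nodes into sets of size at most $s$ that cuts each edge with probability at most $\delta$. A family is \textit{fractionally fragile} if $\frag(G,\delta)$ is bounded on it for every $\delta>0$. Planar graphs of bounded degree are an example~\cite{dvorak}.

\begin{theorem}\label{thm_patches}
(a) If $G$ is dense, then $s(G,\eps)\le\lceil1/\eps\rceil+1$.

(b) If $G$ is an abelian Cayley graph, then $s(G,\eps)\le\ell^\ell$ with $\ell=\lceil4/\eps\rceil$.

(c) If $G$ has degree at most $\Delta$, then
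\[
\frag\big(G,10\Delta\sqrt\eps\big)\le s(G,\eps)\le\frag(G,\eps).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app_patches}.\end{proof}

\begin{corollary}\label{cor_classes}
Dense graphs and abelian Cayley graphs can be pooled at the Nyquist rate. A family of graphs of degree at most $\Delta$ that is closed under disjoint unions can be pooled at the Nyquist rate if and only if it is fractionally fragile.
\end{corollary}

The patch in part (a) is a random sample of the graphon, as in method M3 of~\cite{source}. The resulting bound $N_k(G,\eps)=O(k/\eps^3)$ requires no regularity of the graphon and does not depend on the node labels. The bound in part (b) does not depend on the group, so it covers discrete tori of every dimension with the same constant.

Part (c) shows what prevents an extension to all sparse graphs. In an expander of bounded degree, every partition into sets of size at most $n/2$ cuts a fixed fraction of the edges. Hence $N_k(G,\eps)>n/2$ for a fixed $\eps$ and some $k=O(\log n)$. On vertex transitive expanders the offending space can be taken to be a band.

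\begin{theorem}\label{thm_expander}
Let $G$ be a vertex transitive graph of degree $\Delta$ on $n$ nodes, and suppose that the second largest eigenvalue of $S$ is at most $1-\gamma$, with $0<\gamma\le1$. Put $\eps=c\gamma/\Delta^2$. There is a band $\cE$ of dimension at most $C\eps^{-2}\log n$ such that $N(G,\cE,\eps)>n/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app_expander}.\end{proof}

\subsection{Pooling of graph neural networks}

The lower bounds above apply to GNNs, since $Sx=\eta(Sx)-\eta(-Sx)$. The upper bounds need a new argument, because the hidden signals of a GNN leave $\cE$ and can span a much larger space.

\begin{theorem}\label{thm_gnn}
For all $L,F,K$ there is a constant $C=C(L,F,K)$ with the following property. Let $G$ be a graph and let $\dim\cE=k\geq1$. There is an $\eps$-pooling $(P,T)$ of $(G,\cE)$, with $P$ a sampling matrix, on at most
\[
Ck\eps^{-2}\log^3(2k/\eps)\,s(G,\eps/C)
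\]
nodes such that
\[
\|\Phi(PX,T)-P\Phi(X,S)\|_F^2\le\eps\|X\|_F^2
\]
for every GNN of the form~\eqref{eq_gnn} and every $X$ with columns in $\cE$.
\end{theorem}
\begin{proof}See Appendix~\ref{app_gnn}.\end{proof}

The pooled graph is chosen before the taps and the input, so the guarantee remains valid while the taps are trained.

\subsection{Related work}

Graphon methods bound the error of particular discretizations~\cite{source,ruiz,levie}, and~\cite{le} constructs sampling sets for graphon signals. Loukas~\cite{loukas} measures coarsening by its action on a subspace. Joly and Keriven~\cite{joly} derive message passing guarantees from that measure, using a pooled operator that need not be symmetric. For Markov chains, \eqref{eq_commute} is an approximate intertwining relation, and Avena, Castell, Gaudilli\`ere and M\'elot~\cite{avena} construct solutions from random forests. To our knowledge, neither an exponential lower bound valid for all nonnegative $P$ and $T$ nor a characterization of the Nyquist rate was previously known.

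Two other lines of work are close in spirit. In control theory, an exact realization of a linear system by nonnegative matrices can need many more states than the order of the system~\cite{benvenuti}. Theorem~\ref{thm_worst}(b) exhibits such a gap for symmetric operators at constant error. In approximation algorithms, the pliability of Romero, Wrochna and \v{Z}ivn\'y~\cite{romero} also unifies dense and fractionally fragile families. It concerns the optimal values of constraint problems. Fractional fragility is due to Dvo\v{r}\'ak~\cite{dvorak} and is closely related to Property A and hyperfiniteness~\cite{elek}.

We borrow several tools. Patches are selected by the sparsification theorem of~\cite{bss,silva}. The partition in Theorem~\ref{thm_patches}(c) comes from the correlated rounding of~\cite{kleinberg}. The chaining argument in Theorem~\ref{thm_gnn} follows Rudelson and Vershynin~\cite{rudelson}; related arguments for a single neuron appear in~\cite{gajjar}.

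\section{Discussion and Conclusions}\label{sec_discussion}

We showed that the sampling theorem for signals has no general counterpart for operators on graphs. A band of dimension $k$ can always be sampled at $O(k)$ nodes, but a graph that carries its convolutions may need $2^{\Omega(k)}$ nodes. The Nyquist rate is available when the shift operator can be imitated in the mean by random graphs of bounded size. Graphon sampling, translation invariance and cutting into small pieces are three sources of such graphs. For graphs of bounded degree, the last is the only one needed.

The results have limits. They concern linear pooling maps, so they do not cover max pooling. We did not optimize the dependence on $\eps$, and the constants $c$ and $\eps_0$ in Theorem~\ref{thm_worst}(b) are extremely small. The graph in that theorem has uneven weights and unbounded degree, while the band in Theorem~\ref{thm_expander} need not consist of the lowest frequencies. We do not know whether the lowest frequencies of a graph of bounded degree can require exponentially many nodes. It is also open whether the logarithms in Theorem~\ref{thm_gnn} can be removed.

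\appendices

\section{Background material}\label{app_background}

Besides the scalar inequalities of Hoeffding and Bernstein, we use the following results.

\begin{fact}[\cite{silva}, extending \cite{bss}]\label{fact_sparse}
Let $B_1,\dots,B_r$ be positive semidefinite $k\times k$ matrices with sum $B$, and let $0<\delta<1$. There are weights $w_i\ge0$, at most $Ck/\delta^2$ of them nonzero, such that $B\preceq\sum_iw_iB_i\preceq(1+\delta)B$.
\end{fact}

\begin{fact}[Johnson and Lindenstrauss~\cite{jl}]\label{fact_jl}
Given vectors $x_1,\dots,x_r$, there is a matrix $\Omega$ with at most $C\eps^{-2}\log(2r)$ columns such that $|x_i^\top(\Omega\Omega^\top-I)x_j|\le\eps\|x_i\|\|x_j\|$ for all $i,j$.
\end{fact}

\begin{fact}[matrix Bernstein inequality~\cite{tropp}]\label{fact_matrix}
Let $B_1,\dots,B_M$ be i.i.d.\ positive semidefinite $k\times k$ matrices with $\|\E B_1\|\le a$ and $\|B_1\|\le b$. Then
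\[
\E\Big\|\frac1M\sum_iB_i-\E B_1\Big\|\le C\sqrt{\frac{ab\log(2k)}{M}}+\frac{Cb\log(2k)}{M}.
\]
\end{fact}

\begin{fact}[symmetrization, Dudley's bound, and covering estimates~\cite{ledoux}]\label{fact_chain}
Let $f_1,\dots,f_M$ be i.i.d.\ bounded continuous random functions on a compact set, all vanishing at one fixed point. Let $\mathcal N(\tau)$ be the covering number of the set at radius $\tau$ for the distance $(\sum_i(f_i(\theta)-f_i(\theta'))^2)^{1/2}$. Then
\[
\E\sup_\theta\Big|\sum_i\big(f_i(\theta)-\E f_i(\theta)\big)\Big|\le C\,\E\int_0^\infty\sqrt{\log\mathcal N(\tau)}\,d\tau.
\]
If $\rho\le b\|\cdot\|$ is a seminorm on $\R^r$ and $g$ is a standard Gaussian vector, the logarithm of the covering number of the Euclidean unit ball at $\rho$-radius $\tau$ is at most
\[
\min\big\{C(\E\rho(g))^2/\tau^2,\ r\log(1+2b/\tau)\big\}.
\]
\end{fact}

\section{Proofs}

Absolute values and inequalities between vectors or matrices are entrywise, except for the semidefinite orders $\preceq$ and $\prec$. We write $\langle X,Y\rangle=\tr X^\top Y$. A matrix $X$ is \textit{dominated} by a vector $p\ge0$ if row $u$ of $X$ has norm at most $p_u$ for every $u$.

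\subsection{Three lemmas}

The first lemma turns accuracy in the mean into accuracy on a whole subspace.

\begin{lemma}\label{lem_assemble}
Let $\dim\cE\le k$. Let $(Q,T)$ be a random pair with finitely many values, where $Q\ge0$ and $T$ is a shift operator on at most $s$ nodes. If~\eqref{eq_patch} holds for $x\in\cE$ with $\delta=\eps/3$, then $N(G,\cE,\eps)\le Cks/\eps^2$.
\end{lemma}
\begin{proof}
Let $(Q_i,T_i)$ have probability $\mu_i$, put $D_i=T_iQ_i-Q_iS$, and let $U$ be an orthonormal basis of $\cE$. Apply Fact~\ref{fact_sparse} with $\delta=\eps/3$ to the block diagonal matrices
\[
\mu_i\big(U^\top Q_i^\top Q_iU\oplus U^\top D_i^\top D_iU\big).
\]
For the indices with $w_i>0$, stack the matrices $\sqrt{w_i\mu_i}Q_i$ and take the direct sum of the $T_i$. For a unit vector in $\cE$, the pooled energy lies between $1-\delta$ and $(1+\delta)^2\le1+\eps$. The squared error is at most $(1+\delta)\delta\le\eps$.
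\end{proof}

The second lemma shows that $P$ is close to a sampling matrix when the signals distinguish the nodes.

\begin{lemma}\label{lem_round}
Let $p\ge0$. Let $\Omega\Omega^\top$ have diagonal entries in $[1-\eps,1+\eps]$ and off-diagonal entries at most $1/2$. Suppose that $\cE$ contains $p$ and the columns of $\diag(p)\Omega$, and that $P\ge0$ satisfies~\eqref{eq_energy}. Then there is a sampling matrix $Q$ of the same size with $Qp=Pp$ such that, for every $X$ dominated by $p$,
\[
\|(Q-P)X\|_F^2\le32\eps\|p\|^2,\qquad
\big|\|QX\|_F^2-\|PX\|_F^2\big|\le32\eps\|p\|^2.
\]
\end{lemma}
\begin{proof}
Put $\pi=Pp$. If $\pi_a=0$, let row $a$ of $Q$ be zero and choose a node $v_a$ arbitrarily. Such rows contribute nothing below. Otherwise $\mu_a(u)=P_{au}p_u/\pi_a$ is a probability distribution. Let $v_a$ be its most likely value, put $\tau_a=1-\mu_a(v_a)$, and set $Q_{av_a}=\pi_a/p_{v_a}$.

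Since $\|\mu_a\|^2\le1-\tau_a$, row $a$ of $P\diag(p)\Omega$ has squared norm
\[
\pi_a^2\,\mu_a^\top\Omega\Omega^\top\mu_a\le\pi_a^2(1+\eps-\tau_a/2).
\]
Summing over $a$ and using~\eqref{eq_energy} on both sides gives
\[
(1-\eps)^2\|p\|^2\le(1+\eps)^2\|p\|^2-\frac12\sum_a\pi_a^2\tau_a.
\]
Hence $\sum_a\pi_a^2\tau_a\le8\eps\|p\|^2$. If $X$ is dominated by $p$, the rows $a$ of $PX$ and $QX$ have norm at most $\pi_a$ and differ by at most $2\pi_a\tau_a$. Both quantities in the statement are therefore at most $4\sum_a\pi_a^2\tau_a$.
\end{proof}

The third lemma uses nonnegativity to pass from a few signals to many.

\begin{lemma}\label{lem_sketch}
In Lemma~\ref{lem_round}, suppose also that $Sp\le2p$, that $\|p\|\le2$, and that $(P,T)$ is an $\eps$-pooling of $(G,\cE)$. Let $X$ be dominated by $p$, let the columns of $X\Omega$ lie in $\cE$, and assume $|X(\Omega\Omega^\top-I)X^\top|\le\eps pp^\top$. Then
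\[
\big|\|QX\|_F^2-\|X\|_F^2\big|\le C\eps,\qquad\|(TQ-QS)X\|_F^2\le C\eps.
\]
\end{lemma}
\begin{proof}
For every matrix $\Gamma$, the last assumption gives
\[
\big|\|\Gamma X\Omega\|_F^2-\|\Gamma X\|_F^2\big|\le\eps\big\||\Gamma|p\big\|^2.
\]
For $\Gamma=I$, $P$ and $TP-PS$, the vector $|\Gamma|p$ is bounded by $p$, $Pp$ and $TPp+2Pp$, respectively. These vectors have norm $O(1)$ because $p\in\cE$. Since $\|X\|_F\le2$, conditions~\eqref{eq_energy} and~\eqref{eq_commute} for the columns of $X\Omega$ give both estimates with $P$ in place of $Q$. Finally, $X$ and $SX/2$ are dominated by $p$, so Lemma~\ref{lem_round} allows us to replace $P$ by $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_worst}(a)}\label{app_upper}

We may assume $\dim\cE=k$. Let $U$ be an orthonormal basis of $\cE$, and write its rows as $\omega_uy_u^\top$ with $\omega_u\ge0$ and $\|y_u\|=1$. Put $\tau=\sqrt\eps/3$. Take a $\tau$-net of the unit sphere of $\R^k$ with at most $(3/\tau)^k$ points, and apply a uniformly random orthogonal map to it. Group the nodes into cells according to the net point $y_u-e_u$ nearest to $y_u$.

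For each cell on which $\omega$ is not zero, let $P$ have as a row the normalized restriction of $\omega$ to that cell. The rows are orthonormal. Thus $T=PSP^\top$ is a shift operator, $\Pi=P^\top P$ is an orthogonal projection, and
\[
\|x\|^2-\|Px\|^2=\|x-\Pi x\|^2,\qquad\|TPx-PSx\|\le\|x-\Pi x\|.
\]

If $k=1$, then $e_u=0$. If $k\ge2$, the law of $e_u$ is invariant under orthogonal maps fixing $y_u$. Since $\|e_u\|\le\tau$, it follows that
\[
\E\,e_ue_u^\top\preceq\tau^2\Big(y_uy_u^\top+\frac{I}{k-1}\Big).
\]
For $x=Ua$, the signal with entries $\omega_u(y_u-e_u)^\top a$ lies in the range of $\Pi$. Using $\sum_u\omega_u^2=k$, we obtain
\[
\E\|x-\Pi x\|^2\le\sum_u\omega_u^2\,\E(e_u^\top a)^2\le3\tau^2\|x\|^2=\frac\eps3\|x\|^2.
\]
There are finitely many partitions, so Lemma~\ref{lem_assemble} applies. \qed

\subsection{Proof of Theorem~\ref{thm_worst}(b)}\label{app_lower}

Let $d\in\{k-1,k-2\}$ be even. It suffices to prove the bound for the $d+1$ lowest frequencies. Fix
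\[
\lambda=10^{-11},\qquad b=110000,\qquad\xi=\lambda^2d,\qquad n=\lceil e^{400\xi}\rceil.
\]
Let $\sigma_j=1$ for $1\le j\le d/2$ and $\sigma_j=-1$ for $d/2<j\le d$, and put $\lambda_j=(2+\sigma_j)\lambda$. Choose $z_1,\dots,z_n$ independently and uniformly from $\{-1,1\}^d$. All limits are taken as $d\to\infty$. The events in Steps 1 and 2 have probability tending to one, and we fix an outcome in which they all hold.

\smallskip\noindent\textbf{Step 1: the graph.} Consider the nonnegative kernel
\[
W(z,z')=\prod_{j=1}^d\big(1+\lambda_jz(j)z'(j)\big)=\sum_{J\subseteq\{1,\dots,d\}}\lambda_J\chi_J(z)\chi_J(z'),
\]
where $\lambda_J=\prod_{j\in J}\lambda_j$ and $\chi_J(z)=\prod_{j\in J}z(j)$. Since $\sum_j\lambda_j^2=5\xi$, for every $z$ we have
\[
\E_{z'}W(z,z')^4\le\prod_j\cosh(4\lambda_j)\le r:=e^{40\xi}\le n^{1/10}.
\]
Let $A_{uv}=W(z_u,z_v)/n$ for $u\ne v$, and let $A_{uu}=0$. Put $z_u(0)=\lambda_0=1$ and $\Lambda=\diag(\lambda_0,\dots,\lambda_d)$. Let $U_{uj}=z_u(j)/\sqrt n$ for $0\le j\le d$, and let $\cE$ be the column space of $U$. We need three estimates.

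First, $\E\|U^\top U-I\|_F^2\le(d+1)^2/n$, so $\|U^\top U-I\|=o(1)$.

Second, let $R=AU-U\Lambda$. Given $z_u$, the variables $W(z_u,z_v)z_v(j)$, $v\ne u$, are independent, with mean $\lambda_jz_u(j)$ and fourth moment at most $r$. Hence $\E(\sqrt nR_{uj})^4\le Cr/n^2$. By Markov's inequality and a union bound,
\begin{equation}\label{eq_residual}
\max_{u,j}|R_{uj}|\le n^{-5/8}
\end{equation}
except with probability $O(rd/\sqrt n)$.

Third, let $W_2$ be the part of $W$ with $|J|\ge2$. Let $M_{uv}=W_2(z_u,z_v)/n$ for $u\ne v$, and let $M_{uu}=0$. Then
\begin{equation}\label{eq_split}
A=U\Lambda U^\top-\frac{\tr\Lambda}{n}I+M,\qquad\|M\|\le9\lambda^2+o(1).
\end{equation}
To prove the norm bound, put $\psi(z)=(\lambda_J\chi_J(z))_{|J|\ge2}$. We have $\|\psi(z)\|^2\le\sqrt r$ and $\|\E\psi\psi^\top\|\le81\lambda^4$. The matrix $\frac1n\sum_u\psi(z_u)\psi(z_u)^\top$ has mean squared Frobenius distance at most $r/n$ from its mean. It has the same norm as the Gram matrix $\Gamma_{uv}=\psi(z_u)^\top\psi(z_v)/n$, so $\|\Gamma\|\le81\lambda^4+o(1)$. Next,
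\[
(M^2)_{uv}=n^{-2}\sum_{w\ne u,v}W_2(z_u,z_w)W_2(z_w,z_v).
\]
Given $z_u$ and $z_v$, the terms are independent, with mean $n\Gamma_{uv}$ and second moment at most $\E W_2^4\le8(r+(d+1)^4)=O(r)$. Each entry of $M^2-\Gamma$ thus has second moment $O(r/n^3)$. Hence $\E\|M^2-\Gamma\|_F^2=O(r/n)$, which proves~\eqref{eq_split}.

We now make $\cE$ exactly invariant. Let $\Pi=U(U^\top U)^{-1}U^\top$ and
\[
B=(I-\Pi)A\Pi=(I-\Pi)R(U^\top U)^{-1}U^\top.
\]
The entries of $\Pi$ are $O(d/n)$, so the absolute row sums of $I-\Pi$ are $O(d)$. By~\eqref{eq_residual}, the entries of $B$ are $O(d^2n^{-9/8})=o(1/n)$. Therefore
\[
S=\frac13\Big(A-B-B^\top+\frac1n\one\one^\top\Big)
\]
is symmetric and nonnegative. It leaves $\cE$ invariant, because $A-B-B^\top=\Pi A\Pi+(I-\Pi)A(I-\Pi)$ and $\one\in\cE$. Since $\|R\|_F=o(1)$,
\begin{equation}\label{eq_eigen}
\|3SU-U\diag(2,\lambda_1,\dots,\lambda_d)\|=o(1).
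\end{equation}
The eigenvalues of $3S$ on $\cE$ thus lie between $\lambda-o(1)$ and $2+o(1)$. By~\eqref{eq_split}, those on $\cE^\perp$ have absolute value at most $9\lambda^2+o(1)$. Hence $\|S\|\le1$, and $\cE$ is the band of the $d+1$ lowest frequencies.

\smallskip\noindent\textbf{Step 2: small sets of points.} Define
\[
\alpha(u,v)=\frac1d\sum_{j=1}^dz_u(j)z_v(j),\qquad
\beta(u,v)=\frac1d\sum_{j=1}^d\sigma_jz_u(j)z_v(j).
\]
By Hoeffding's inequality, except with probability $4n^2e^{-840\xi}=o(1)$,
\begin{equation}\label{eq_coherence}
|\alpha(u,v)|\le41\lambda,\qquad|\beta(u,v)|\le41\lambda\qquad\text{for all }u\ne v.
\end{equation}
Call $u$ and $v$ \textit{linked} if $\beta(u,v)>\lambda/4$. Since $\beta(u,u)=0$, no node is linked to itself. We claim that every nonempty set of at most $e^{\xi/128}$ nodes contains a node linked to fewer than $2b$ others in the set.

Suppose that a set of size $m$ violates the claim. In a random ordering of the set, each node is linked to at least $b$ earlier nodes with probability at least $1/2$. Some ordering therefore has $h=\lceil m/2\rceil$ such nodes. There are at most $n^m2^mm^{bh}$ ways to specify the ordered set, these $h$ nodes, and $b$ predecessors for each of them.

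Fix a specification and reveal the points in order. If the $b$ predecessors of $u$ satisfy~\eqref{eq_coherence}, the sum $w$ of their points has $\|w\|^2\le db(1+41\lambda b)\le2db$. Being linked to all of them implies $\sum_j\sigma_jw(j)z_u(j)>db\lambda/4$. By Hoeffding's inequality, this has conditional probability at most $e^{-b\xi/64}$. The probability that~\eqref{eq_coherence} holds and some set of size $m$ violates the claim is therefore at most
\[
\big((2n)^2m^be^{-b\xi/64}\big)^h\le\big(16e^{-59\xi}\big)^h.
\]
The sum over $m$ tends to zero, which proves the claim.

\smallskip\noindent\textbf{Step 3: there is no small pooled graph.} Fix $\eps>0$, and let $(P,T)$ be an $\eps$-pooling of $(G,\cE)$ on at most $e^{\xi/128}$ nodes. Apply Lemma~\ref{lem_round} with $p=\one/\sqrt n$ and with the $n\times d$ matrix $\Omega$ whose rows are $z_u^\top/\sqrt d$. Write $X=\diag(p)\Omega$, $Y=QX$ and $\pi=Pp$. Row $a$ of $Y$ is $\pi_az_{v_a}^\top/\sqrt d$, and $\|\pi\|^2=1+O(\eps)$.

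Put $\Lambda'=\diag(\lambda_1,\dots,\lambda_d)/3$. By~\eqref{eq_eigen}, the matrix $SX-X\Lambda'$ has Frobenius norm $o(1)$. Its columns lie in $\cE$, where $P$ is bounded. Condition~\eqref{eq_commute} and Lemma~\ref{lem_round} now give, for large $d$,
\begin{equation}\label{eq_TY}
\|TY-Y\Lambda'\|_F=O(\sqrt\eps).
\end{equation}
Define symmetric nonnegative weights on ordered pairs of sampled nodes by
\[
f(u,v)=\sum_{a:\,v_a=u}\ \sum_{a':\,v_{a'}=v}\pi_aT_{aa'}\pi_{a'}.
\]
Their total is $\pi^\top T\pi\le\|\pi\|^2$. Let $f_*$ be their total over linked pairs.

We first bound $f_*$ from below. Take the inner product of $TY$ with $Y\diag(\sigma)$. Since $\sum_j\sigma_j\lambda_j=d\lambda$, \eqref{eq_TY} gives
\[
\sum_{u,v}f(u,v)\beta(u,v)=\frac\lambda3+O(\sqrt\eps).
\]
The left side is at most $\frac\lambda4\|\pi\|^2+41\lambda f_*$. Hence
\begin{equation}\label{eq_flow_lower}
f_*\ge\frac1{492}-O(\sqrt\eps/\lambda).
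\end{equation}

We next bound $f_*$ from above. Let $\phi$ be a map from some of the sampled nodes to sampled nodes, with no fixed point. Let $Y^\phi$ have rows $\pi_az_{\phi(v_a)}^\top/\sqrt d$, and zero rows where $\phi$ is undefined. By~\eqref{eq_coherence} and the nonnegativity of $f$,
\[
\langle TY,Y^\phi\rangle=\sum_{u\in\operatorname{dom}\phi}\sum_vf(u,v)\alpha(v,\phi(u))
\ge\sum_{u\in\operatorname{dom}\phi}f(u,\phi(u))-41\lambda\|\pi\|^2.
\]
Since $\|\Lambda'\|=\lambda$, \eqref{eq_TY} bounds the left side by $\lambda+O(\sqrt\eps)$. Thus
\[
\sum_{u\in\operatorname{dom}\phi}f(u,\phi(u))\le42\lambda+O(\sqrt\eps).
\]
By Step 2, we can remove the sampled nodes one at a time so that each has fewer than $2b$ links to those that remain. Every link between sampled nodes is therefore of the form $\{u,\phi(u)\}$ for one of $2b$ such maps. By the symmetry of $f$,
\begin{equation}\label{eq_flow_upper}
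f_*\le168b\lambda+O(b\sqrt\eps).
\end{equation}
Since $168b\lambda<2\cdot10^{-4}<1/492$, the bounds~\eqref{eq_flow_lower} and~\eqref{eq_flow_upper} contradict each other when $\eps$ is a sufficiently small absolute constant. Hence $N(G,\cE,\eps_0)>e^{\lambda^2d/128}$. \qed

\subsection{Proof of Theorem~\ref{thm_char}}\label{app_char}

Part (a) follows from Lemma~\ref{lem_assemble}. For part (b), put $m=N_k(G^t,\eps)$ and $s=\lfloor m/\max\{1,\eps t\}\rfloor$. Suppose that $s(G,C_1\eps)>s$, where $C_1$ is a large absolute constant.

Consider the triples $(Q^\top Q-I,\ I-Q^\top Q,\ D^\top D)$, where $(Q,T)$ is a patch of $G$ on at most $s$ nodes and $D=TQ-QS$. Their convex hull is disjoint from the open convex set of symmetric triples whose members are all $\prec C_1\eps I$. A separating functional is bounded above on the latter set, so its three components are positive semidefinite. After normalization we obtain $Z_1,Z_2,Z_3\succeq0$ of total trace one such that
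\begin{equation}\label{eq_dual}
\Psi(Q,T):=\langle Z_1-Z_2,Q^\top Q-I\rangle+\langle Z_3,D^\top D\rangle\ge C_1\eps
\end{equation}
for every such patch.

We use these matrices to build a signal space on $G^t$, whose shift we denote by $\bar S$. Put $X_i=t^{-1/2}I_t\otimes Z_i^{1/2}$. Let $\omega$ be the vector of row norms of $[X_1\ X_2\ X_3]$, which is a unit vector, and set
\[
p=\sum_{j\ge0}2^{-j}\bar S^j\omega.
\]
Then $p$ dominates each $X_i$, $\bar Sp\le2p$, $\|p\|\le2$, and $p$ is the same on every copy of $G$. Obtain $\Omega$ by applying Fact~\ref{fact_jl} to the rows of $I,X_1,X_2,X_3$. Let $\cE$ be spanned by the $t$ restrictions of $p$ to the copies and by the columns of $\diag(p)\Omega$, $X_1\Omega$, $X_2\Omega$ and $X_3\Omega$. Its dimension is at most $k$.

There is thus an $\eps$-pooling $(P,T)$ of $(G^t,\cE)$ on at most $m$ nodes. Let $Q$ be given by Lemma~\ref{lem_round}. Group its rows according to the copy that contains $v_a$, so that $Q$ is block diagonal with blocks $Q_1,\dots,Q_t$. Let $T_\ell$ be the corresponding diagonal blocks of $T$. Each $(Q_\ell,T_\ell)$ is a patch of $G$. The diagonal blocks of $(TQ-Q\bar S)X_3$ are $t^{-1/2}(T_\ell Q_\ell-Q_\ell S)Z_3^{1/2}$. Lemma~\ref{lem_sketch} for $X_1,X_2,X_3$ therefore gives
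\begin{equation}\label{eq_average}
\frac1t\sum_{\ell=1}^t\Psi(Q_\ell,T_\ell)\le C_2\eps,
\end{equation}
where $C_2$ does not depend on $C_1$.

Let $\mathcal B$ be the set of copies that receive more than $s$ rows. Then $|\mathcal B|\le m/(s+1)<\max\{1,\eps t\}$, so $|\mathcal B|\le\eps t$. The restriction $p'$ of $p$ to these copies lies in $\cE$ and has $\|p'\|^2\le4\eps$. By~\eqref{eq_energy} and Lemma~\ref{lem_round},
\[
\frac1t\sum_{\ell\in\mathcal B}\langle Z_2,Q_\ell^\top Q_\ell\rangle\le\|Qp'\|^2\le\|Pp'\|^2+128\eps\le134\eps.
\]
For $\ell\in\mathcal B$ we use $\Psi(Q_\ell,T_\ell)\ge-1-\langle Z_2,Q_\ell^\top Q_\ell\rangle$, and for the other copies we use~\eqref{eq_dual}. The average in~\eqref{eq_average} is then at least $(C_1/2-135)\eps$. This is a contradiction for large $C_1$. \qed

\subsection{Proof of Theorem~\ref{thm_patches}}\label{app_patches}

\noindent\textbf{Part (a).} Let $s=\lceil1/\eps\rceil+1$, and choose $v_1,\dots,v_s$ independently and uniformly. Put $(Qx)_a=\sqrt{n/s}\,x(v_a)$. Let $T_{ab}=A_{v_av_b}/(s-1)$ for $a\ne b$, and let $T_{aa}=0$. The row sums of $T$ are at most one, and $\E\|Qx\|^2=\|x\|^2$. Given $v_a$, the variables $A_{v_av_b}x(v_b)$, $b\ne a$, are independent, with mean $(Sx)(v_a)$ and variance at most $\|x\|^2/n$. Hence $\E\|TQx-QSx\|^2\le\|x\|^2/(s-1)$.

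\smallskip\noindent\textbf{Part (b).} Independently choose a uniform group element $u$ and elements $g_1,\dots,g_\ell$ with law $\mu$. The nodes of the patch form the grid $\{1,\dots,\ell\}^\ell$, and $T$ is its adjacency matrix divided by $2\ell$. Put
\[
(Qx)_a=\sqrt{\frac n{\ell^\ell}}\,x\Big(u+\sum_ia_ig_i\Big),\qquad
(S_gx)(v)=\frac1{2\ell}\sum_i\big(x(v+g_i)+x(v-g_i)\big).
\]
Given the $g_i$, we have $\E_u\|Qy\|^2=\|y\|^2$ for every $y$. The vector $S_gx$ is an average of $\ell$ independent vectors with mean $Sx$ and norm at most $\|x\|$. Hence $\E\|QS_gx-QSx\|^2\le\|x\|^2/\ell$.

The vector $QS_gx-TQx$ collects the steps that leave the grid. These form a fraction $1/\ell$ of all steps, so Jensen's inequality gives $\E\|QS_gx-TQx\|^2\le\|x\|^2/\ell$. The total mean squared error is at most $4\|x\|^2/\ell$.

\smallskip\noindent\textbf{Part (c).} For the upper bound, draw a partition that attains $\frag(G,\eps)$. Pad its list of parts with empty sets to length $n$, and choose one uniformly. Let $Q$ be $\sqrt n$ times the restriction to this set, and let $T$ be the corresponding principal submatrix of $S$. Then $\E\|Qx\|^2=\|x\|^2$. By the Cauchy--Schwarz inequality,
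\[
\E\|TQx-QSx\|^2=\E\sum_u\Big(\frac1\Delta\sum_{v:\,uv\text{ is cut}}x_v\Big)^2
\le\frac\eps\Delta\sum_u\sum_{v\sim u}x_v^2\le\eps\|x\|^2.
\]

For the lower bound, take any patch and put $D=TQ-QS$. Let $e_u$ be the standard basis vectors. Put $q_u=\|Qe_u\|$ and $j_u=Qe_u/q_u$, with $j_u=0$ if $q_u=0$. The columns of $Q$ are orthogonal, so for an edge $uv$,
\[
j_u^\top De_v=\theta q_v-q_u/\Delta,\qquad j_v^\top De_u=\theta q_u-q_v/\Delta,
\]
where $\theta=j_u^\top Tj_v\ge0$. Subtracting these identities gives
\begin{equation}\label{eq_edge}
|q_u-q_v|\le\Delta\big(\|De_u\|+\|De_v\|\big).
\end{equation}
Now let the patch be random and attain $s(G,\eps)$. Then $1-\eps\le\E q_u^2\le1+\eps$ and $\E(q_u-q_v)^2\le4\Delta^2\eps$.

In independent rounds, draw a patch and a uniform threshold between zero and the largest value that any $q_u^2$ can take. In each round, form a part from the unassigned nodes whose value $q_u^2$ exceeds the threshold. Almost surely all nodes are assigned, and each part has at most $s(G,\eps)$ nodes. Consider the first round that assigns an endpoint of $uv$. The edge is cut with probability
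\[
\frac{\E|q_u^2-q_v^2|}{\E\max\{q_u^2,q_v^2\}}\le\frac{4\Delta\sqrt{\eps(1+\eps)}}{1-\eps}\le10\Delta\sqrt\eps.
\]
This proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm_expander}}\label{app_expander}

Choose an eigenspace $V$ of $S$ with probability $\dim V/n$. Let $g$ be a standard Gaussian vector in $V$ multiplied by $\sqrt{n/\dim V}$. Then $\E gg^\top=I$. By vertex transitivity the projection onto $V$ has constant diagonal, so every coordinate of $g$ is a standard Gaussian variable. The products $g_ug_v$ are thus uniformly subexponential.

Let the columns of $\Omega$ be $r=\lceil C\eps^{-2}\log n\rceil$ independent copies of $g/\sqrt r$. By Bernstein's inequality and a union bound, there is an outcome in which every entry of $\Omega\Omega^\top-I$ has absolute value at most $\eps$. Let $\cE$ be the band spanned by these columns and $p=\one/\sqrt n$.

Suppose that $(G,\cE)$ has an $\eps$-pooling on at most $n/2$ nodes. Lemma~\ref{lem_sketch} with $X=I/\sqrt n$ gives a patch with $\|Q\|_F^2=(1+O(\eps))n$ and $\|TQ-QS\|_F^2=O(\eps n)$. Put $q_u=\|Qe_u\|$. By~\eqref{eq_edge},
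\[
q^\top(I-S)q=\frac1\Delta\sum_{\text{edges }uv}(q_u-q_v)^2\le2\Delta^2\|TQ-QS\|_F^2=O(\Delta^2\eps n).
\]
On the other hand, $q$ has at most $n/2$ nonzero entries, so $(p^\top q)^2\le\|q\|^2/2$. The spectral gap gives
\[
q^\top(I-S)q\ge\gamma\|q\|^2/2=\gamma(1+O(\eps))n/2.
\]
These bounds are incompatible when $\eps=c\gamma/\Delta^2$ and $c$ is small. \qed

\subsection{Proof of Theorem~\ref{thm_gnn}}\label{app_gnn}

In this proof constants may depend on $L,F,K$. Let $0<\delta\le1/2$, and take a random patch that attains $s(G,\delta)$. Let $U$ be an orthonormal basis of $\cE$. By positive homogeneity, it suffices to treat inputs $X_0=Ua$ with $a\in\R^{k\times F}$ and $\|a\|_F\le1$. Collect the taps in a vector $H$. The parameter $\theta=(a,H)$ ranges over a compact set of radius $O(1)$ in dimension $O(k)$.

\smallskip\noindent\textbf{Step 1: hidden signals.} Call $y(\theta)$ a \textit{hidden signal} if it is a column of $S^jX_\ell$ with $0\le j\le K$ and $0\le\ell\le L$. There are $O(1)$ such functions of $\theta$, and each has norm $O(1)$.

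A sampling matrix $P$ commutes with $\eta$, and
\[
T^jP-PS^j=\sum_{i<j}T^{j-1-i}(TP-PS)S^i.
\]
Since $\eta$ is $1$-Lipschitz and $\|T\|\le1$, induction over the layers gives
\begin{equation}\label{eq_propagate}
\|\Phi(PX_0,T)-P\Phi(X_0,S)\|_F\le C\max_y\|(TP-PS)y(\theta)\|,
\end{equation}
where the maximum is over hidden signals.

\smallskip\noindent\textbf{Step 2: domination by a quadratic form.} Let $R=\sum_{j=0}^{(L+1)K+1}S^j$, and let $w(a)$ be the vector of row norms of $Ua$. By induction over the layers, if $y$ is a hidden signal or its image under $S$, then
\begin{equation}\label{eq_pointwise}
|y(\theta)-y(\theta')|\le CR\big(w(a-a')+\|H-H'\|w(a)\big).
\end{equation}
The positive vector $p=\sum_{j\ge0}2^{-j}S^j\one$ satisfies $Sp\le2p$, and hence $Rp\le Cp$. The Cauchy--Schwarz inequality gives, for every vector $w$,
\[
(Rw)_u^2\le C\sum_v\frac{p_uR_{uv}}{p_v}w_v^2.
\]
For a patch $(Q,T)$ define
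\[
b_v=\sum_u\|Qe_u\|^2\frac{p_uR_{uv}}{p_v},\qquad B=U^\top\diag(b)U.
\]
Since $Q^\top Q$ is diagonal, $\|QRw(a)\|\le C\|B^{1/2}a\|_F$. We also have $\E B\preceq CI$ by~\eqref{eq_patch} and the symmetry of $R$, and $U^\top Q^\top QU\preceq B$ because $R_{vv}\ge1$.

For a hidden signal $y$, put $\phi(\theta)=\|(TQ-QS)y(\theta)\|$. It vanishes at $a=0$, and~\eqref{eq_pointwise} yields
\begin{equation}\label{eq_phi}
|\phi(\theta)-\phi(\theta')|\le C\|B^{1/2}(a-a')\|_F+C\|H-H'\|\|B^{1/2}a\|_F.
\end{equation}
In particular, $\phi(\theta)\le C\|B^{1/2}a\|_F$. Moreover, $\E\phi(\theta)^2\le C\delta$ by~\eqref{eq_patch}.

\smallskip\noindent\textbf{Step 3: sampling the patches.} Multiply the probability of each patch by $\nu=(k+\tr B)/\E(k+\tr B)$, and divide its matrix $Q$ by $\sqrt\nu$. This leaves the expectations above unchanged, and now $\tr B\le Ck$ for every patch.

Draw $M=\lceil k\delta^{-2}\log^3(2k/\delta)\rceil$ independent patches, and index their quantities by $i$. Stack the matrices $Q_i/\sqrt M$ to form $P$, and put $T=\bigoplus_iT_i$. Write $\Theta=\|M^{-1}\sum_iB_i\|$. Fact~\ref{fact_matrix} and~\eqref{eq_patch} give
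\begin{equation}\label{eq_isometry}
\E\Theta\le C,\qquad\E\|U^\top P^\top PU-I\|\le C\delta.
\end{equation}

Given the patches, consider the seminorm
\[
\rho(a,H)=\max_i\|B_i^{1/2}a\|_F+\sqrt k\,\|H\|.
\]
We have $\sum_i\phi_i(\theta)^2\le CM\Theta$, so~\eqref{eq_phi} implies
\[
\Big(\sum_i\big(\phi_i(\theta)^2-\phi_i(\theta')^2\big)^2\Big)^{1/2}\le C\sqrt{M\Theta}\,\rho(\theta-\theta').
\]
Since $\tr B_i\le Ck$, we have $\rho\le C\sqrt k\|\cdot\|$. Gaussian concentration and a union bound give $\E\rho(g)\le C\sqrt{k\log(2M)}$. Use the second covering estimate of Fact~\ref{fact_chain} at $\rho$-radii below one, and the first at radii between one and $C\sqrt k$. The entropy integral for $\rho$ is then at most $C\sqrt{k\log(2M)}\log(2k)$. Fact~\ref{fact_chain}, applied to the functions $\phi_i^2$, gives
\begin{equation}\label{eq_uniform}
\E\sup_\theta\|(TP-PS)y(\theta)\|^2
=\E\sup_\theta\frac1M\sum_i\phi_i(\theta)^2
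\le C\delta+C\sqrt{\frac{k\log(2M)}M}\log(2k)\le C\delta.
\end{equation}

Add~\eqref{eq_uniform} over the $O(1)$ hidden signals, together with the second bound in~\eqref{eq_isometry}. In some outcome all these quantities are at most $C\delta$. Every unit vector of $\cE$ is a value of a hidden signal, so~\eqref{eq_energy} and~\eqref{eq_commute} hold with error $C\delta$. By~\eqref{eq_propagate}, so does the bound for GNNs. Taking $\delta=\eps/C$ completes the proof. \qed

\end{document}
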